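\documentclass{amsart}
\usepackage{amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{nnthm}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\MM}{MM}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Faster Moment Matching for Gaussian Mixture Models]{Faster Moment Matching for Gaussian Mixture Models:\\ Linear-Time Estimates and Exact Computation}
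\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fitting a Gaussian mixture model (GMM) by the method of moments calls for the squared distance between the $d$th moment tensors of the model and of the data. For fixed $d$, with $m$ components and $p$ samples in $\R^n$, Pereira, Kileel and Kolda evaluate this objective (up to its constant term) and its gradient in $O(m^2n^3+mpn^2)$ operations, or $O(m^2n+mpn)$ for diagonal covariances. We estimate the objective to relative error $\eps$ in time linear in the input size, however closely the model fits. The cost is $O(d^3\eps^{-2}(m+p)n)$ for diagonal covariances and $O(d^5\eps^{-2}(mn^2+pn+16^dm))$ in general. The method also gives unbiased gradients, with dimension-free error bounds proportional to the residual. For exact computation, we lower the cost to $O(m^2n^{2+\delta}+mpn^{\delta})$, for any $\delta>0$, once $m$ and $p$ exceed a power of $n$ that depends only on $\delta$. Finally, exact computation with $d\ge4$ cannot be done in nearly linear time unless the exponent of matrix multiplication is $2$.
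\end{abstract}

\maketitle

\section{Introduction}

Gaussian mixture models (GMMs) describe data drawn from several subpopulations, and matching moments is the oldest way of fitting them. In $n$ dimensions the $d$th moment has $n^d$ entries, so it is rarely possible to store it. \citet{PKK} removed this obstacle. They gave a closed formula for the moments and used it to evaluate the moment-matching objective implicitly.

Their algorithm compares every component with every other component and with every sample. Each comparison of two components multiplies $n\times n$ matrices. In this work, we ask how much of this cost is necessary. If a small relative error is allowed, the objective can be found without pairwise comparisons. If the exact value is wanted, the comparisons can be made much cheaper, although matrix multiplication remains a lower bound.

\subsection{Moments of Gaussians and GMMs}
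The $k$th moment of $X\sim\cN(\mu,\Sigma)$ is
\begin{equation}\label{eq:moment}
\cM^{(k)}(\mu,\Sigma)=\sum_{t=0}^{\lfloor k/2\rfloor}\frac{k!}{(k-2t)!\,t!\,2^t}\,\sym\bigl(\mu^{\otimes(k-2t)}\otimes\Sigma^{\otimes t}\bigr);
\end{equation}
see \citet[Theorem 3.1]{PKK}. Consider a GMM with parameters $\theta=\{(\lambda_j,\mu_j,\Sigma_j)\}_{j=1}^m$ and data $x_1,\dots,x_p\in\R^n$. Put $\cM_j^{(k)}=\cM^{(k)}(\mu_j,\Sigma_j)$. The residual and the objective are
\begin{equation}\label{eq:F}
\cR=\sum_{j=1}^m\lambda_j\cM_j^{(d)}-\frac1p\sum_{i=1}^p x_i^{\otimes d},\qquad F(\theta)=\|\cR\|^2 .
\end{equation}
Expanding the square gives $F=F_1-2F_2+F_3$. Here $F_1$ is the squared norm of the model moment, $F_2$ is the cross term, and $F_3$ does not depend on $\theta$. For fixed $d$, Theorems 4.2 and 4.3 of \citet{PKK} yield $F_1-2F_2$ and its gradient in $O(m^2n^3+mpn^2)$ operations, on an input of size $\Theta(mn^2+pn)$. For diagonal covariances the cost is $O(m^2n+mpn)$, on an input of size $\Theta((m+p)n)$.

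Our first result closes both gaps for the approximate value of $F$.

\begin{nnthm}[Preview of Theorem \ref{thm:main}]
For every $\theta$ and every data set, an unbiased estimate $\widehat F$ with $\E(\widehat F-F)^2\le\eps^2F^2$ can be computed in
\[
O\bigl(d^3\eps^{-2}(m+p)n\bigr)\qquad\text{or}\qquad O\bigl(d^5\eps^{-2}(mn^2+pn+16^dm)\bigr)
\]
operations, for diagonal or general covariances respectively.
\end{nnthm}

The error is relative to $F$ itself. This matters because $F_1$, $F_2$ and $F_3$ nearly cancel at a good fit. The exponential in the second bound multiplies neither $n$ nor $p$, and it can be omitted when $d\le\frac12\log_2n$. For larger $d$, Theorem \ref{thm:large} replaces it by a polynomial term that is independent of $n$.

Our second result concerns exact computation.

\begin{nnthm}[Preview of Theorems \ref{thm:exact} and \ref{thm:lower}]
For every $\delta>0$ there is a constant $c$ such that, for every fixed $d$ and all $m,p\ge n^c$, the function $F_1-2F_2$ and its gradient can be computed exactly in
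\[
O\bigl(m^2n^{2+\delta}+mp\,n^{\delta}\bigr)
\]
operations. For fixed $d\ge4$ and $2\le m\le n^2/32$, every arithmetic circuit for $F_1$ has size $\Omega((mn^2)^{\omega/2})$, where $\omega$ is the exponent of matrix multiplication.
\end{nnthm}

\subsection{Applications to Parameter Estimation}
Theorem \ref{thm:main} also estimates the gradient with respect to each weight, mean and covariance. The error in each is at most $\eps$ times the Cauchy--Schwarz bound on that gradient, so it vanishes with the residual. The only added cost is $O(\eps^{-2}pn^2)$, for gradients with respect to full covariance matrices. The results extend to the augmented and debiased objectives of \citet{PKK} (Corollary \ref{cor:debias}). A larger sketch, whose size does not depend on $p$, approximates $F$ at all parameters simultaneously (Corollary \ref{cor:uniform}).

\subsection{Approach and Tools}
We apply one random linear functional, called a probe, to each of the $m+p$ terms of $\cR$. By linearity, all cancellation takes place before we square. The probe must have a bounded fourth moment and must be cheap to evaluate on \eqref{eq:moment}. Evaluation at a random point is cheap, but its fourth moment grows exponentially with $d$.

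Our main tool is a family of random phases generated by a chain with $O(d)$ states. Its fourth moment is bounded by $2e$ in every order and dimension. For diagonal covariances the chain runs along the coordinates. For general covariances it runs along groups of about $\log_2d$ tensor modes. The exact algorithm arranges the products for all pairs of components into long rectangular matrix products.

\subsection{Related Work}
Implicit moment computations were introduced for symmetric CP decomposition by \citet{SK}, who also considered subsampling the data. Subsampling does not give relative error. At the true parameters, $\E F=(\E\|X\|^{2d}-F_1)/p$, so a small subsample changes the residual by more than its own size. After \citet{PKK}, implicit methods were developed for mixtures of product distributions by \citet{ZKa}, at a cost of $O(mpn+m^3n)$ per sweep plus a small quadratic program. \citet{ZMXS} treat weighted objectives with covariances of rank $r$, at a cost of $O(m^2nr^2+mpnr)$ per gradient for fixed $d$. Both methods retain the pairwise terms.

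The estimation of a norm from a fourth-moment bound goes back to \citet{AMS}. Sketches of rank-one tensors were given by \citet{PP}, and with polynomial dependence on the order by \citet{Ahle}. These settle the estimation of $F$ when all covariances vanish. We borrow the mode-by-mode analysis of \citet{Ahle}, and our chain is a sparse relative of the tensor-train projections of \citet{RR}. Complex sketches are studied by \citet{WOF}, sketches of tensor networks by \citet{MS}, and sketched contractions by \citet{WTSA}.

For fixed $d$, one could obtain a linear-time estimate of $F$ by expanding \eqref{eq:moment} over all pairings of the modes and applying such sketches to each term. There are $d^{\Theta(d)}$ pairings. Theorem \ref{thm:main} avoids this overhead and also controls the gradients in norm. Corollary \ref{cor:uniform} uses the median sketch of \citet{ZKb}. The fast matrix products in Section \ref{sec:exact} are known, and our contribution there is the reductions to and from them. Related reductions for spectral sums of a single matrix appear in \citet{Musco}.

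\subsubsection{Parallels with Quantum Optics}
The generating function of \eqref{eq:moment} has the form of a bosonic Gaussian state. Following \citet{BG}, \citet{DK} and \citet{Hahn} estimate the norm of a superposition of such states from its overlaps with random coherent states. This corresponds to evaluation at a random point, which we use as a building block in Lemma \ref{lem:point}.

\section{Preliminaries}

Throughout, $d\ge2$ and $0<\eps\le1$. We count arithmetic operations, and drawing a Gaussian or a uniform discrete variable counts as one operation.

\subsection{Symmetric tensors and homogeneous polynomials}
We allow complex tensors. The pairing $\langle\cdot,\cdot\rangle$ is bilinear, and $\|\cdot\|$ is the Frobenius norm. Let $\cA$ be symmetric of order $k$, and let $\alpha\in\Z_{\ge0}^n$ have $|\alpha|=k$. We write $\cA_\alpha$ for the common value of the entries whose index contains each $l$ exactly $\alpha_l$ times. Then
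\begin{equation}\label{eq:norm}
\|\cA\|^2=\sum_{|\alpha|=k}\frac{k!}{\alpha!}|\cA_\alpha|^2,\qquad
\Phi[\cA](z):=\langle\cA,z^{\otimes k}\rangle=\sum_{|\alpha|=k}\frac{k!}{\alpha!}\cA_\alpha z^\alpha .
\end{equation}

Let $\cB$ be symmetric of order $k+r$. Fixing its first $r$ indices at $\iota\in[n]^r$ gives a symmetric \emph{slice} $\cB[\iota]$ of order $k$, and $\sum_\iota\|\cB[\iota]\|^2=\|\cB\|^2$. We write $\cB\cdot\cA$ for the tensor of order $r$ with entries $\langle\cB[\iota],\cA\rangle$. If $\psi$ is a linear functional on symmetric tensors of order $k$, then $\psi(\cB)$ denotes the tensor with entries $\psi(\cB[\iota])$.

\subsection{Gaussian moments}
We take \eqref{eq:moment} as a definition for all complex $\mu$ and all complex symmetric $\Sigma$. In particular, $\cM^{(k)}(x,0)=x^{\otimes k}$. Equivalently,
\begin{equation}\label{eq:gen}
\sum_{k\ge0}\frac{t^k}{k!}\Phi[\cM^{(k)}(\mu,\Sigma)](z)=\exp\Bigl(t\mu^\top z+\frac{t^2}{2}z^\top\Sigma z\Bigr).
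\end{equation}
By \eqref{eq:gen}, the derivative of $\cM^{(d)}$ in the direction $(\dot\mu,\dot\Sigma)$ is
$d\sym(\dot\mu\otimes\cM^{(d-1)})+\binom d2\sym(\dot\Sigma\otimes\cM^{(d-2)})$. Since $\cR$ is symmetric,
\begin{equation}\label{eq:grad}
\begin{gathered}
\nabla_{\lambda_j}F=2\,\cR\cdot\cM_j^{(d)},\qquad
\nabla_{\mu_j}F=2d\lambda_j\,\cR\cdot\cM_j^{(d-1)},\\
\nabla_{\Sigma_j}F=d(d-1)\lambda_j\,\cR\cdot\cM_j^{(d-2)} .
\end{gathered}
\end{equation}

The following identities are polynomial, so they hold for all complex vectors and complex symmetric matrices.

\begin{lemma}[{\citealp[Proposition 3.3, Theorem 3.5, Section 4.3]{PKK}}]\label{lem:PKK}
\leavevmode
\begin{enumerate}
\item[(A)] With $Z=\Sigma\tilde\Sigma$, we have $\langle\cM^{(d)}(\mu,\Sigma),\cM^{(d)}(\tilde\mu,\tilde\Sigma)\rangle=B_d$, where $B_0=1$, $B_k=\sum_{t<k}\binom{k-1}{t}B_t\kappa_{k-t}$, and
\begin{align*}
\kappa_{2t}&=(2t-1)!\tr(Z^t)+\tfrac{(2t)!}{2}\bigl(\mu^\top\tilde\Sigma Z^{t-1}\mu+\tilde\mu^\top Z^{t-1}\Sigma\tilde\mu\bigr),\\
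\kappa_{2t+1}&=(2t+1)!\,\tilde\mu^\top Z^t\mu .
\end{align*}
\item[(B)] The numbers $a_k=\langle\cM^{(k)}(\mu,\Sigma),x^{\otimes k}\rangle$ satisfy $a_0=1$, $a_1=x^\top\mu$ and $a_k=a_{k-1}x^\top\mu+(k-1)a_{k-2}x^\top\Sigma x$.
\item[(C)] Append to every component a coordinate with mean $\tau$ and variance $0$. The resulting $F_1$ equals $\sum_{k=0}^d\binom dk\tau^{2(d-k)}\|\sum_j\lambda_j\cM_j^{(k)}\|^2$.
\end{enumerate}
\end{lemma}

\subsection{Arithmetic circuits and matrix multiplication}\label{sec:circuits}
Our circuits use additions, subtractions, multiplications and real constants. Let $\MM(a,b,c)$ be the least size, counting inputs and outputs, of a circuit that multiplies an $a\times b$ matrix by a $b\times c$ matrix. Let $\omega(c)$ be the infimum of the $\beta$ with $\MM(n,n,n^c)=O(n^\beta)$, and put $\omega=\omega(1)$. We use four known facts.
\begin{enumerate}
\item[(M1)] A circuit of size $T$ for a polynomial gives a circuit of size $O(T)$ for all its partial derivatives. The number of nonscalar multiplications grows by a factor of at most $3$ \citep{BS}.
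\item[(M2)] $\omega(c)-c\to1$ as $c\to\infty$ \citep{LR}.
\item[(M3)] $\MM(N,\lceil N^{0.31389}\rceil,N)=O(N^{2+\delta})$ for every $\delta>0$ \citep[Theorem 1.1]{LU}.
\item[(M4)] Multiplying two $N\times N$ matrices takes at least $N^\omega/2$ nonscalar multiplications. Indeed, the rank of this bilinear map is at least $N^\omega$ and at most twice that number of multiplications \citep[Chapters 14--15]{BCS}.
\end{enumerate}

\section{Probing Moments of Multivariate Gaussians}

We first treat a single Gaussian. Mixtures will follow by linearity.

\begin{definition}[Probe]
A \emph{probe of order $k$} is a random complex-valued linear functional $\psi$ such that every real symmetric tensor $\cA$ of order $k$ satisfies
\[
\E|\psi(\cA)|^2=\|\cA\|^2\qquad\text{and}\qquad\E|\psi(\cA)|^4\le15\|\cA\|^4 .
\]
For $k=0$ we use the identity map on scalars.
\end{definition}

\subsection{Random phases along a chain}
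Consider words $\alpha\in\{0,1,\dots,s\}^L$ with at most $k$ nonzero letters, where $k\ge1$. For each position $t\in[L]$ and letter $a\in[s]$, draw a uniform \emph{shift} $\sigma_{t,a}\in\Z/2k\Z$. For each $u\in\Z/2k\Z$, also draw a uniform \emph{phase} $\phi_{t,a}(u)\in\{\pm1,\pm\mathrm i\}$. All draws are independent. The letter $0$ is inactive: $\sigma_{t,0}=0$ and $\phi_{t,0}\equiv1$. Define the states and the phase of a word by
\[
u_t(\alpha)=\sum_{l\le t}\sigma_{l,\alpha_l},\qquad
\chi(\alpha)=\prod_{t=1}^L\phi_{t,\alpha_t}\bigl(u_{t-1}(\alpha)\bigr).
\]

\begin{proposition}\label{prop:chain}
For any complex coefficients $c_\alpha$ indexed by these words,
\[
\E\Bigl|\sum_\alpha c_\alpha\chi(\alpha)\Bigr|^2=\sum_\alpha|c_\alpha|^2,\qquad
\E\Bigl|\sum_\alpha c_\alpha\chi(\alpha)\Bigr|^4\le2e\Bigl(\sum_\alpha|c_\alpha|^2\Bigr)^2 .
\]
\end{proposition}

\begin{proof}
Condition on the shifts, and let $\E_\phi$ be the expectation over the phases. If $\alpha_t\ne\beta_t$ for some $t$, then some phase occurs exactly once in $\chi(\alpha)\overline{\chi(\beta)}$, so this product has mean zero. This proves the first identity.

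For the second, let
\[
Q(\alpha,\beta;\gamma,\eta)=\E_\phi\,\chi(\alpha)\chi(\beta)\overline{\chi(\gamma)\chi(\eta)} .
\]
Each phase occurs with a net exponent between $-2$ and $2$. Hence $Q=1$ if all net exponents vanish, and $Q=0$ otherwise. Also, $Q$ is symmetric in the two pairs. Put $\rho(\alpha,\beta)=\sum_{\gamma,\eta}Q(\alpha,\beta;\gamma,\eta)$. The inequality $2|c_\alpha c_\beta c_\gamma c_\eta|\le|c_\alpha c_\beta|^2+|c_\gamma c_\eta|^2$ gives
\[
\E_\phi\Bigl|\sum_\alpha c_\alpha\chi(\alpha)\Bigr|^4\le\sum_{\alpha,\beta}|c_\alpha c_\beta|^2\rho(\alpha,\beta).
\]
It suffices to show that $\E\rho(\alpha,\beta)\le2e$.

Suppose that $Q(\alpha,\beta;\gamma,\eta)=1$. We claim that, for every $t$,
\begin{equation}\label{eq:multi}
\bigl\{(\alpha_t,u_{t-1}(\alpha)),(\beta_t,u_{t-1}(\beta))\bigr\}
=\bigl\{(\gamma_t,u_{t-1}(\gamma)),(\eta_t,u_{t-1}(\eta))\bigr\}
\end{equation}
as multisets. Since the net exponents vanish, the pairs with nonzero letters agree. Assume that the two multisets of states agree at time $t-1$, as they do at time $0$. After the pairs with nonzero letters are removed, the remaining states still agree, and their letters are all $0$. This gives \eqref{eq:multi}. In turn, \eqref{eq:multi} implies that the multisets of states agree at time $t$, so the claim follows by induction.

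Now fix $\alpha,\beta$ and choose $\gamma,\eta$ from left to right. By \eqref{eq:multi}, the letters $(\gamma_t,\eta_t)$ are forced if $\alpha_t=\beta_t$ or $u_{t-1}(\alpha)\ne u_{t-1}(\beta)$. Otherwise there are at most two choices. Thus $\rho(\alpha,\beta)\le2^J$, where
\[
J=\#\{t:\alpha_t\ne\beta_t\text{ and }u_{t-1}(\alpha)=u_{t-1}(\beta)\}.
\]
If $\alpha=\beta$, then $J=0$. Otherwise, let $t_1<\dots<t_r$ be the positions where the words differ, so that $r\le2k$. The difference $u_t(\alpha)-u_t(\beta)$ changes only at these positions, and its increments there are independent and uniform. Its values just before $t_2,\dots,t_r$ are therefore independent and uniform in $\Z/2k\Z$. Consequently,
\[
\E\,2^J=2\Bigl(1+\frac1{2k}\Bigr)^{r-1}\le2e.\qedhere
\]
\end{proof}

Sums with product coefficients $c_\alpha=\prod_tc_t(\alpha_t)$ can be evaluated by a recursion over the states. Let $v_0$ be the indicator of the state $0$, and put
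\begin{equation}\label{eq:dp}
v_t(u)=\sum_a c_t(a)\,\phi_{t,a}(u-\sigma_{t,a})\,v_{t-1}(u-\sigma_{t,a}).
\end{equation}
Then $\sum_uv_L(u)$ is the sum of $c_\alpha\chi(\alpha)$ over all words of length $L$, and it costs $O(Lsk)$ operations. To restrict the sum to $|\alpha|=k$, we also record the partial sum of the letters. This multiplies the cost by $k+1$.

\subsection{Diagonal covariances}
Here the words are the exponent vectors of monomials.

\begin{proposition}\label{prop:diag}
For $0\le k\le d$, there is a probe $\psi$ of order $k$, drawn in $O(d^2n)$ operations, with the following property. For every $\mu\in\R^n$ and every real diagonal $\Sigma$, the scalar $\psi(\cM^{(k)}(\mu,\Sigma))$, the vector $\psi(\cM^{(k+1)}(\mu,\Sigma))$ and the diagonal of the matrix $\psi(\cM^{(k+2)}(\mu,\Sigma))$ can be computed in $O(d^3n)$ operations.
\end{proposition}

\begin{proof}
The case $k=0$ is immediate. For $k\ge1$, use the chain with $L=n$ and $s=k$, and set
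\[
\psi(\cA)=\sum_{|\alpha|=k}\sqrt{k!/\alpha!}\;\cA_\alpha\,\chi(\alpha).
\]
A word with $|\alpha|=k$ has at most $k$ nonzero letters. Hence $\psi$ is a probe by \eqref{eq:norm} and Proposition \ref{prop:chain}.

For diagonal $\Sigma$, the right side of \eqref{eq:gen} factors over the coordinates. Thus $\cM^{(k)}(\mu,\Sigma)_\alpha=\prod_lh_l(\alpha_l)$, where $h_l(a)$ is the univariate expression \eqref{eq:moment} of order $a$ for coordinate $l$. All $h_l(a)$ with $a\le k+2$ cost $O(dn)$ operations by Lemma \ref{lem:PKK}(B). Apply the restricted form of \eqref{eq:dp} with $c_l(a)=h_l(a)/\sqrt{a!}$, and multiply by $\sqrt{k!}$. This gives $P=\psi(\cM^{(k)}(\mu,\Sigma))$ in $O(d^3n)$ operations.

For $r\in\{1,2\}$, the slice of $\cM^{(k+r)}(\mu,\Sigma)$ at $(l,\dots,l)$ has the same product form, with $h_l(a)$ replaced by $h_l(a+r)$. Since $P$ is linear in the vector $c_l$, the value of $\psi$ on this slice is
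\[
\sum_{a=0}^k\frac{\partial P}{\partial c_l(a)}\,\frac{h_l(a+r)}{\sqrt{a!}} .
\]
By (M1), all these derivatives together cost $O(d^3n)$ operations.
\end{proof}

The proof applies to any distribution with independent coordinates whose univariate moments are given.

\subsection{General covariances}
Correlated coordinates destroy the product form. We therefore first compress short groups of modes by evaluation at random points. The identity in the next lemma is classical \citep{Bargmann}.

\begin{lemma}\label{lem:point}
Let $g\in\C^n$ have independent standard complex Gaussian entries. Every complex symmetric tensor $\cB$ of order $b$ satisfies
\[
\E|\Phi[\cB](g)|^2=b!\,\|\cB\|^2,\qquad \E|\Phi[\cB](g)|^4\le4^b(b!)^2\|\cB\|^4 .
\]
\end{lemma}

\begin{proof}
Distinct monomials in $g$ are orthogonal, and $\E|g^\alpha|^2=\alpha!$. The identity now follows from \eqref{eq:norm}. Applying it to $\Phi[\cB]^2=\Phi[\sym(\cB\otimes\cB)]$ bounds the fourth moment by $(2b)!\,\|\cB\|^4$, and $(2b)!\le4^b(b!)^2$.
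\end{proof}

\begin{proposition}\label{prop:general}
For $0\le k\le d$, there is a probe $\psi$ of order $k$, drawn in $O(d^5n)$ operations, with the following properties.
\begin{enumerate}
\item[(A)] For $x\in\R^n$, the value $\psi(x^{\otimes k})$ can be computed in $O(d^5n)$ operations.
\item[(B)] For any Gaussian $\cN(\mu,\Sigma)$ and $r\in\{0,1,2\}$, the tensor $\psi(\cM^{(k+r)}(\mu,\Sigma))$ can be computed in $O(d^4(n^2+16^d))$ operations.
\end{enumerate}
\end{proposition}

\begin{proof}
Again we may assume $k\ge1$. Put
\[
b=\lceil\log_2d\rceil,\qquad L=\lceil k/b\rceil\le2^b,\qquad s=8^b\le8d^3 .
\]
Divide the $k$ modes into $L$ groups of sizes $b_1,\dots,b_L\in[b]$. Draw independent standard complex Gaussian vectors $g_{t,a}\in\C^n$ for $t\in[L]$ and $a\in[s]$. Independently, draw a chain $\chi$ with $2L$ states for the words in $[s]^L$. Define
\begin{equation}\label{eq:psi}
\psi(\cA)=\sum_{\alpha\in[s]^L}\chi(\alpha)\Bigl\langle\cA,\ \bigotimes_{t=1}^L\frac{g_{t,\alpha_t}^{\otimes b_t}}{\sqrt{s\,b_t!}}\Bigr\rangle .
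\end{equation}

Set $\cA^0=\cA$. Obtain $\cA^t$ from $\cA^{t-1}$ by contracting group $t$ with $g_{t,a}^{\otimes b_t}/\sqrt{s\,b_t!}$, keeping $a$ as a new index. The array $\cA^{t-1}$ is a family of symmetric tensors $\cB^\nu$ of order $b_t$, where $\nu$ runs over the indices outside group $t$. Given $\cA^{t-1}$, the quantity $\|\cA^t\|^2$ is the average of $s$ independent copies of
\[
U=\frac1{b_t!}\sum_\nu|\Phi[\cB^\nu](g)|^2 .
\]
Lemma \ref{lem:point} and Minkowski's inequality give $\E U=\|\cA^{t-1}\|^2$ and $\E U^2\le4^b\|\cA^{t-1}\|^4$. Therefore
\[
\E\bigl(\|\cA^t\|^4\mid\cA^{t-1}\bigr)\le(1+4^b/s)\|\cA^{t-1}\|^4=(1+2^{-b})\|\cA^{t-1}\|^4 .
\]
Since $L\le2^b$, we obtain $\E\|\cA^L\|^2=\|\cA\|^2$ and $\E\|\cA^L\|^4\le e\|\cA\|^4$. The entries of $\cA^L$ are the coefficients of $\chi(\alpha)$ in \eqref{eq:psi}. By Proposition \ref{prop:chain} and $2e^2<15$, the functional $\psi$ is a probe. The operation counts are proved in Appendix \ref{app:cost}.
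\end{proof}

\section{Gaussian mixture models}

\subsection{Moment matching in linear time}
Every quantity in \eqref{eq:grad} is a contraction with the same tensor $\cR$. We can therefore probe $\cR$ once and share the result among all components. By the \emph{error} of an estimate $\widehat V$ of $V$, we mean $(\E\|\widehat V-V\|^2)^{1/2}$.

\begin{theorem}\label{thm:main}
For every GMM and every data set, a randomized algorithm returns unbiased estimates of $F$ and of its gradients for all $j\in[m]$, with errors bounded as follows:
\[
\begin{array}{ll}
F: & \eps F,\\[2pt]
\nabla_{\lambda_j}F: & 2\eps\,\|\cM_j^{(d)}\|\sqrt F,\\[2pt]
\nabla_{\mu_j}F: & 2d\,\eps\lambda_j\|\cM_j^{(d-1)}\|\sqrt F,\\[2pt]
\nabla_{\Sigma_j}F: & d(d-1)\,\eps\lambda_j\|\cM_j^{(d-2)}\|\sqrt F .
\end{array}
\]
\begin{enumerate}
\item[(A)] For diagonal covariances, with gradients taken in the diagonal entries, the cost is $O(d^3\eps^{-2}(m+p)n)$.
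\item[(B)] For general covariances, the cost is $O(d^5\eps^{-2}(mn^2+pn+16^dm))$, plus $O(\eps^{-2}pn^2)$ if the gradients $\nabla_{\Sigma_j}F$ are requested.
\end{enumerate}
The implied constants are absolute.
\end{theorem}

\begin{proof}
Let $S=\lceil15/\eps^2\rceil$. For each $r\in\{0,1,2\}$, draw independent probes $\psi_1,\dots,\psi_S$ of order $k=d-r$. Use Proposition \ref{prop:diag} in case (A) and Proposition \ref{prop:general} in case (B). For each probe, compute the scalars $\psi_l(\cM_j^{(k)})$ for all $j$, and the single tensor
\begin{equation}\label{eq:sketch}
\psi_l(\cR)=\sum_{j=1}^m\lambda_j\psi_l(\cM_j^{(d)})-\frac1p\sum_{i=1}^p\psi_l(x_i^{\otimes k})\,x_i^{\otimes r}
\end{equation}
of order $r$. In case (A) with $r=2$, keep only its diagonal. Estimate $\cR\cdot\cM_j^{(k)}$ by
\begin{equation}\label{eq:est}
\frac1S\sum_{l=1}^S\operatorname{Re}\Bigl(\overline{\psi_l(\cM_j^{(k)})}\;\psi_l(\cR)\Bigr),
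\end{equation}
and substitute in \eqref{eq:grad}. With the probes for $r=0$, put $\widehat F=S^{-1}\sum_l|\psi_l(\cR)|^2$.

By the definition of a probe, $\widehat F$ has mean $F$ and variance at most $14F^2/S$. Polarization gives $\E\operatorname{Re}(\overline{\psi(\cA)}\psi(\cB))=\langle\cA,\cB\rangle$ for real symmetric $\cA,\cB$ of order $k$. Applied to each slice of $\cR$, this shows that \eqref{eq:est} is unbiased. By Cauchy--Schwarz,
\[
\E\bigl\|\overline{\psi(\cA)}\,\psi(\cR)\bigr\|^2
\le\sum_{\iota}\bigl(\E|\psi(\cA)|^4\;\E|\psi(\cR[\iota])|^4\bigr)^{1/2}
\le15\|\cA\|^2\|\cR\|^2 .
\]
Hence \eqref{eq:est} has error at most $\eps\|\cM_j^{(k)}\|\sqrt F$. Keeping only diagonal entries cannot increase this error.

In case (A), each of the $m+p$ terms costs $O(d^3n)$ per probe. In case (B), each component costs $O(d^4(n^2+16^d))$ and each sample costs $O(d^5n+n^r)$ per probe. Forming \eqref{eq:est} for all $j$ costs $O(Smn)$ in case (A) and $O(Smn^2)$ in case (B). Adding these counts proves the theorem.
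\end{proof}

The gradient bounds hold for each component, and their squares add over $j$. To make the total error as small as the bound for one component, replace $\eps$ by $\eps/\sqrt m$. For fixed $d$ and general covariances, the cost is then $O(\eps^{-2}m(m+p)n^2)$. This still removes the cubic term, but not the product $mp$.

\subsection{Moments of very high order}
When $16^d$ is large, we can instead project to dimension $d^2$ and compare pairs there.

\begin{theorem}\label{thm:large}
For general covariances, an unbiased estimate of $F$ with error at most $\eps F$ can be computed in
\[
O\bigl(\eps^{-2}\bigl(d^2(mn^2+pn)+d^7(m+p)^2\bigr)\bigr)
\]
operations.
\end{theorem}

\begin{proof}
Let $N=d^2$, and let $G\in\C^{N\times n}$ have independent standard complex Gaussian entries. Wick's formula gives
\[
\E(G^*G)^{\otimes k}=\sum_{\pi\in\mathfrak S_k}N^{\operatorname{cyc}(\pi)}P_\pi,
\]
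where $P_\pi$ permutes the modes and $\operatorname{cyc}(\pi)$ counts cycles. The coefficients sum to $(N)_k=N(N+1)\cdots(N+k-1)$. Put $U=\|G^{\otimes d}\cR\|^2/(N)_d$. Since $\cR$ is symmetric, the formula with $k=d$ gives $\E U=F$. Since each $P_\pi$ is an isometry, the formula with $k=2d$, applied to $\cR\otimes\cR$, gives
\[
\E U^2\le\frac{(N)_{2d}}{(N)_d^2}F^2\le(1+d/N)^dF^2\le eF^2 .
\]
It is thus enough to average $\lceil2/\eps^2\rceil$ copies of $U$.

By \eqref{eq:moment}, $G^{\otimes d}\cM^{(d)}(\mu,\Sigma)=\cM^{(d)}(G\mu,G\Sigma G^\top)$. The new parameters cost $O(d^2n)$ for a sample and $O(d^2n^2+d^4n)=O(d^2n^2+d^6)$ for a component. Expand $\|G^{\otimes d}\cR\|^2$ into $(m+p)^2$ pairings of one term with the complex conjugate of another. Lemma \ref{lem:PKK}(A) evaluates each in $O(dN^3)=O(d^7)$ operations.
\end{proof}

\subsection{Augmentation and debiasing}
The augmented objective of \citet[Section 4.3]{PKK} matches all orders up to $d$ by appending a constant coordinate to the model and the data. It is an instance of \eqref{eq:F} in dimension $n+1$, and diagonal covariances stay diagonal. Theorems \ref{thm:main} and \ref{thm:large} therefore apply to it directly.

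For a known common covariance $\Sigma$, the debiased objective of \citet[Section 5.1]{PKK}, including its constant term, is
\[
\Gamma=\Bigl\|\sum_{j=1}^m\lambda_j\mu_j^{\otimes d}-\frac1p\sum_{i=1}^p\cM^{(d)}(x_i,-\Sigma)\Bigr\|^2 .
\]

\begin{corollary}\label{cor:debias}
Suppose that the means and data are expressed in an orthonormal eigenbasis of $\Sigma$. Then $\Gamma$, $\nabla_{\lambda_j}\Gamma$ and $\nabla_{\mu_j}\Gamma$ can be estimated without bias in $O(d^3\eps^{-2}(m+p)n)$ operations. The errors satisfy the bounds of Theorem \ref{thm:main}, with $\Gamma$ for $F$ and $\mu_j^{\otimes k}$ for $\cM_j^{(k)}$.
\end{corollary}

\begin{proof}
Proposition \ref{prop:diag} does not require positive semidefiniteness, so it applies to $-\Sigma$. Repeat the proof of Theorem \ref{thm:main}(A), with $\psi_l(\cM^{(d)}(x_i,-\Sigma))$ as the $i$th data term in \eqref{eq:sketch}.
\end{proof}

The change of basis is made once, before the optimization begins.

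\subsection{Handling all parameters simultaneously}
The data enter $\widehat F$ only through the averages $p^{-1}\sum_i\psi_l(x_i^{\otimes d})$, which do not depend on $\theta$. Enough of these averages approximate the whole optimization problem.

\begin{corollary}\label{cor:uniform}
Let $D$ be the number of scalar parameters, and let $0<\eps,\delta<1$. For a suitable $B=O(D\log d+\log(1/\delta))$, let $\widetilde F(\theta)$ be the median of $B$ independent copies of $\widehat F(\theta)$, each with accuracy parameter $\eps/3$. With probability at least $1-\delta$,
\[
|\widetilde F(\theta)-F(\theta)|\le\eps F(\theta)\qquad\text{for all }\theta .
\]
In that event, every minimizer of $\widetilde F$ minimizes $F$ within a factor $(1+\eps)/(1-\eps)$.
\end{corollary}

\begin{proof}
Regard $F$ and each copy of $\widehat F$ as polynomials on $\R^D$. Call a copy bad at $\theta$ if $(\widehat F-F)^2-\eps^2F^2>0$ there. By Chebyshev's inequality, this has probability at most $1/9$. The polynomial in this test has degree at most $4(d+1)$ in $\theta$. A family of sets defined by one polynomial inequality of degree $\Delta\ge2$ in $D$ parameters has VC dimension $O(D\log\Delta)$ \citep{GJ}.

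For a countable family of VC dimension $V$, a sample of size $O(V+\log(1/\delta))$ puts all frequencies within $1/4$ of their probabilities, except with probability $\delta$ \citep{VC}. Hence fewer than half of the copies are bad at every rational $\theta$. Being bad is an open condition, so the same holds at every real $\theta$. The median is then accurate everywhere.
\end{proof}

\section{Exact computation}\label{sec:exact}

\subsection{Sharing matrix products among pairs}
Lemma \ref{lem:PKK}(A) uses powers of $\Sigma_i\Sigma_j$. If these are found by multiplying by $\Sigma_i\Sigma_j$ repeatedly, both factors depend on the pair. We instead multiply by $\Sigma_j$ and $\Sigma_i$ separately, so that $m$ pairs share one factor at every step.

\begin{theorem}\label{thm:exact}
The function $F_1-2F_2$ and its full gradient can be computed exactly in
\[
O\bigl(dm\MM(n,n,mn)+\MM(p,n^2,m)+d^2m^2+dmp\bigr)
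\]
operations. For every $\delta>0$, the first term is $O(dm^2n^{\omega+\delta})$. Moreover, there is a constant $c$ such that, for $m,p\ge n^c$, the total is
\[
O\bigl(dm^2n^{2+\delta}+mp\,n^\delta+d^2m^2+dmp\bigr).
\]
Both $c$ and the implied constants depend only on $\delta$.
\end{theorem}

\begin{proof}
Suppose that $P_{ij}=(\Sigma_i\Sigma_j)^t$ is known for all $i,j$. Compute
\[
[Q_{1j}\ \cdots\ Q_{mj}]=\Sigma_j[P_{1j}\ \cdots\ P_{mj}]\qquad\text{for each }j,
\]
and then $\Sigma_i[Q_{i1}\ \cdots\ Q_{im}]$ for each $i$. The resulting blocks are $(\Sigma_i\Sigma_j)^{t+1}$, and the cost is $2m\MM(n,n,mn)$. Starting from identity matrices, $\lfloor d/2\rfloor$ rounds give all powers in Lemma \ref{lem:PKK}(A). Each $\kappa_k$ then costs $O(n^2)$ per pair, which is absorbed in the first term. The recursion for $B_d$ costs $O(d^2)$ per pair. This yields $F_1$.

The numbers $x_i^\top\Sigma_jx_i=\langle x_ix_i^\top,\Sigma_j\rangle$ are the entries of the product of a $p\times n^2$ matrix and an $n^2\times m$ matrix. The numbers $x_i^\top\mu_j$ form a smaller product. Lemma \ref{lem:PKK}(B) then gives $F_2$ in $O(dmp)$ further operations. The whole computation is an arithmetic circuit, so (M1) supplies the gradient.

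The bound with $\omega$ follows from $\MM(n,n,mn)\le m\MM(n,n,n)$. For the last bound, use (M2) to choose an integer $c\ge7$ with $\omega(c)<c+1+\delta$. Cutting the matrices into blocks gives
\begin{align*}
\MM(n,n,mn)&\le\lceil mn/n^c\rceil\MM(n,n,n^c)=O(mn^{2+\delta}),\\
\MM(p,n^2,m)&\le\lceil p/n^7\rceil\lceil m/n^7\rceil\MM(n^7,n^2,n^7)=O(mp\,n^\delta),
\end{align*}
where the second line uses (M3) and $2/7<0.31389$.
\end{proof}

With the recent bound $\omega\le9/4$ \citep{OAI}, the first term is $O(dm^2n^{9/4+\delta})$ for every $m$. The exponent $2+\delta$ for large $m$ does not depend on the value of $\omega$.

\subsection{A lower bound}
For $d\le3$, Lemma \ref{lem:PKK}(A) needs only matrix--vector products and $\tr(\Sigma\tilde\Sigma)$, so each pair costs $O(n^2)$. From order four onward, $F_1$ encodes a matrix product whose factors are, up to a constant, as large as all the covariances together.

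\begin{theorem}\label{thm:lower}
Let $d\ge4$ and $2\le m\le n^2/32$. Every arithmetic circuit that computes $F_1$ for all GMMs with $m$ components in $\R^n$ has size
\[
\Omega\bigl((mn^2)^{\omega/2}/d\bigr).
\]
In particular, for fixed $m\ge2$ and $d\ge4$, the optimal size is $n^{\omega+o(1)}$.
\end{theorem}

\begin{proof}
Let the circuit have size $T$, and set $\lambda_j=1/m$. Its output is a polynomial that agrees with $F_1$ on positive definite covariances, and hence on all symmetric matrices. By Lemma \ref{lem:PKK}(C) and interpolation in $\tau^2$, a linear combination of $d+1$ evaluations gives the order-four version of $F_1$ in dimension $n-1$. Set the means to zero and multiply by $m^2$. By Lemma \ref{lem:PKK}(A), the result is
\begin{equation}\label{eq:H}
H=\sum_{u,v=1}^m\Bigl(3\bigl(\tr\Sigma_u\Sigma_v\bigr)^2+6\tr\bigl((\Sigma_u\Sigma_v)^2\bigr)\Bigr).
\end{equation}
Lemma \ref{lem:embed} obtains $\tr(UVW)$ from two evaluations of $H$, where $U,V,W$ are arbitrary $N\times N$ matrices and $N\ge n\sqrt m/46$. Thus $\tr(UVW)$ needs at most $2(d+1)T$ nonscalar multiplications. Its derivatives with respect to $W$ are the entries of $UV$. By (M1) and (M4), $N^\omega/2\le6(d+1)T$. Theorem \ref{thm:exact} gives the matching upper bound for fixed $m$ and $d$.
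\end{proof}

The same lower bound holds for $F$, as we see by setting all $x_i=0$. So no exact circuit can match the dependence on $m$ and $n$ in Theorem \ref{thm:main}(B) unless $\omega=2$.

\section{Conclusions}

The distance between model and empirical moments can be estimated to relative error by visiting each component and each sample once per probe. Exact evaluation is also possible below the cubic cost, and for a bounded number of components its exponent is that of matrix multiplication.

These are operation counts, and we have not run numerical experiments. Theorem \ref{thm:exact} inherits the large constants of fast matrix multiplication. For $d\le4$, a simpler version of Theorem \ref{thm:main}(B) uses the functional $\Phi[\cdot](g)/\sqrt{k!}$ of Lemma \ref{lem:point}, with $\binom{2k}{k}\le70$ in place of $15$.

Several questions remain. We do not know whether the term $16^dm$ can be replaced by $d^{O(1)}m$. Nor do we know whether the full gradient can be estimated in nearly linear time without the errors adding over components. Finally, the upper and lower bounds for exact computation differ when $m$ grows with $n$.

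\appendix
\section{Supporting Lemmas and Technical Proofs}

\subsection{Completing the proof of Proposition \ref{prop:general}}\label{app:cost}
Let $G\in\C^{N\times n}$ have rows $g_{t,a}^\top$, where $N=sL\le8d^4$. Drawing $G$ and the chain takes $O(Nn+sL^2)=O(d^5n)$ operations. Define a polynomial on $\C^N$ by
\[
f(y)=\sum_{\alpha\in[s]^L}\chi(\alpha)\prod_{t=1}^L\frac{y_{t,\alpha_t}^{\,b_t}}{\sqrt{s\,b_t!}} .
\]
Then $\psi(x^{\otimes k})=f(Gx)$. The product $Gx$ costs $O(d^4n)$ operations, and \eqref{eq:dp} evaluates $f$ in $O(d^5)$ more. This proves (A).

For (B), let $X\sim\cN(\mu,\Sigma)$ and $y=GX$. By linearity,
\[
\psi(\cM^{(k+r)}(\mu,\Sigma))=\E\bigl(f(y)X^{\otimes r}\bigr).
\]
Compute $\nu=G\mu$, $Y=\Sigma G^\top$ and $C=GY$. Gaussian integration by parts states that $\E(Xh(X))=\mu\,\E h(X)+\Sigma\,\E\nabla h(X)$ for every polynomial $h$. With $v=Y\,\E\nabla f(y)$, applying it once and twice gives
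\begin{align*}
\E\bigl(f(y)X\bigr)&=\mu\,\E f(y)+v,\\
\E\bigl(f(y)XX^\top\bigr)&=(\mu\mu^\top+\Sigma)\,\E f(y)+\mu v^\top+v\mu^\top+Y\bigl(\E\nabla^2f(y)\bigr)Y^\top .
\end{align*}
All these matrix operations cost $O(Nn^2+N^2n)=O(d^4n^2+d^8n)$. This is within the stated bound, because $d^8n\le d^4(n^2+d^8)$.

It remains to compute $\E f(y)$, $\E\nabla f(y)$ and $\E\nabla^2f(y)$. Integration by parts also gives
\[
\E\,y^{\beta+e_u}=\nu_u\,\E\,y^\beta+\sum_{w:\,\beta_w>0}C_{uw}\,\beta_w\,\E\,y^{\beta-e_w}.
\]
Each monomial of $f$ involves $L$ variables and has $\prod_t(b_t+1)\le2^d$ divisors. The recursion yields the expectations of all these divisors in $O(d\,2^d)$ operations. Up to scalar factors, the divisors include the nonzero first and second derivatives of the monomial. Computing its coefficient and adding its contributions takes $O(L^2)$ further operations. The number of monomials is $s^L=8^{bL}\le8^{d+b}\le8d^3\,8^d$. The total is therefore $O(d^416^d)$. \qed

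\subsection{Completing the proof of Theorem \ref{thm:lower}}

\begin{lemma}\label{lem:embed}
Let $2\le m\le n^2/32$. There is an integer $N\ge n\sqrt m/46$ such that, for $N\times N$ matrices $U,V,W$ of indeterminates, $96\tr(UVW)$ is the difference of two values of \eqref{eq:H}. The arguments are symmetric $(n-1)\times(n-1)$ matrices whose entries are constants or entries of $U,V,W$.
\end{lemma}

\begin{proof}
Put $q=\lfloor\sqrt{m/2}\rfloor$, $h=\lfloor(n-1)/(4q)\rfloor$, $r=qh$ and $N=q^2h$. The hypothesis gives $1\le q\le n/8$, so $h\ge n/(16q)$. Since $q\ge\frac12\sqrt{m/2}$, we get $N\ge qn/16\ge n\sqrt m/46$.

Let $i$ and $j=(j_1,j_2)$ range over $[q]^2$. Given $r\times r$ matrices $E_1^i,E_2^j,E_3^i,E_4^j$ and a sign $\xi$, define symmetric matrices with $4\times4$ blocks as follows. The matrix $A_i$ has $E_1^i$ in block $(1,2)$ and $E_3^i$ in block $(3,4)$. The matrix $B_j$ has $E_2^j$ in block $(2,3)$ and $\xi E_4^j$ in block $(4,1)$. The opposite blocks hold the transposes, and all other blocks vanish. As $2q^2\le m$ and $4r\le n-1$, we can use these as the arguments of $H$, padding with zeros. Call the value $H(\xi)$.

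The products $A_iA_{i'}$ and $B_jB_{j'}$ do not depend on $\xi$, because $\xi^2=1$. Also, $\tr(A_iB_j)=0$. Each of the four diagonal blocks of $(A_iB_j)^2$ is $\xi$ times a cyclic rearrangement of $E_1^iE_2^jE_3^iE_4^j$, or the transpose of one. Each mixed pair occurs twice in \eqref{eq:H}, so
\[
H(1)-H(-1)=96\sum_{i,j}\tr\bigl(E_1^iE_2^jE_3^iE_4^j\bigr).
\]

Identify $[r]$ with $[q]\times[h]$. Both $[q]^2\times[h]$ and $[q]\times[r]$ have $N$ elements, and we use them to index $U,V,W$. For $a\in[q]$, $y\in[h]$ and $\beta,\gamma\in[r]$, set
\begin{align*}
E_1^i[(a,y),\beta]&=U[(i,y),(a,\beta)],\\
E_2^j[\beta,\gamma]&=V[(j_2,\beta),(j_1,\gamma)],\\
E_3^i[\gamma,(a,y)]&=W[(a,\gamma),(i,y)].
\end{align*}
Let $E_4^j[(j_1,y),(j_2,y)]=1$ for all $y$, with all other entries zero. Then $\sum_{i,j}\tr(E_1^iE_2^jE_3^iE_4^j)$ equals
\[
\sum_{i,y}\sum_{j_2,\beta}\sum_{j_1,\gamma}U[(i,y),(j_2,\beta)]\,V[(j_2,\beta),(j_1,\gamma)]\,W[(j_1,\gamma),(i,y)],
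\]
which is $\tr(UVW)$.
\end{proof}

\end{document}
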